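\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\emph{\textbf{#1}}\par\nopagebreak\noindent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\diag}{diag}

\title{A Central Limit Theorem at Canonical Complexity for Multilevel Stochastic Approximation of the Value-at-Risk and Expected Shortfall}
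\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi, and Pag\`es (2024) proved a central limit theorem for an averaged multilevel stochastic approximation of the value-at-risk and expected shortfall of a conditional expectation, at a cost of order $\varepsilon^{-5/2}$ for an accuracy $\varepsilon$. We obtain such a theorem at the canonical cost $O(\varepsilon^{-2})$, with no logarithmic factor, when the cash flows are H\"older continuous in mean square with respect to the outer scenario. The H\"older exponent and the dimension are arbitrary. Under their hypotheses alone, the cost is $\varepsilon^{-2}|\ln\varepsilon|^2$ times a factor that grows arbitrarily slowly. In both cases the limit is centered at the exact risk measures, every step exponent in $(\frac12,1)$ is allowed, and the covariance is explicit and can be estimated from a single run.
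\end{minipage}
\end{center}

\section*{Introduction}

The future loss of a portfolio is often a conditional expectation that has to be computed by simulation. Estimating its value-at-risk (VaR) and expected shortfall (ES) to accuracy $\varepsilon$ by plain nested simulation costs $O(\varepsilon^{-3})$~\cite{GJ}, against $O(\varepsilon^{-2})$ when the loss can be sampled exactly~\cite{BFP}. Multilevel stochastic approximation (MLSA)~\cite{CFL} narrows this gap. For its averaged version, Cr\'epey, Frikha, Louzi, and Pag\`es~\cite[Theorems~4.1 \&~4.3]{CFLP} prove a joint central limit theorem (CLT) at cost $O(\varepsilon^{-5/2})$. Their CLT is centered at biased risk measures and requires steps $\gamma_1k^{-\beta}$ with $\beta\in(\frac89,1)$. They leave open whether the canonical cost $O(\varepsilon^{-2})$ can be reached.

For the ES alone it can: see Giles and Haji-Ali~\cite{GH} and, for a CLT with confidence intervals, Liang, Lin, Shen, and Zhang~\cite{LLSZ}. The VaR is harder, because it involves an indicator function. Adaptive inner sampling~\cite{BDM} leads to the cost $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ for a loss probability~\cite{GH} and $O(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$ for the VaR~\cite{CFLS}, both in mean square. Xu and Wang~\cite{XW} also prove $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ for a loss probability, by integrating out a coordinate in which the inner averages are smooth and monotone. Regression methods approach or reach the canonical rate when the dimension is small, or the smoothness is large in comparison with it~\cite{HJL,WWZ,LDWZ}. Sample recycling~\cite{ZFLW} reaches it in the number of simulated paths, but evaluates a likelihood ratio for every pair of outer and inner samples.

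We construct an averaged multilevel scheme whose VaR and ES errors satisfy a centered joint CLT for every $\beta\in(\frac12,1)$. Its cost is
\begin{enumerate}[(a)]
\item $O(\varepsilon^{-2})$ if the cash flows are mean-square H\"older continuous in the outer scenario, with any exponent and in any dimension;
\item $\varepsilon^{-2}|\ln\varepsilon|^2$ times an arbitrarily slowly diverging factor under the hypotheses of~\cite[Theorem~4.1]{CFLP}, with nothing added.
\end{enumerate}
The continuity in (a) is not assumed in~\cite{CFLP}. It holds in their case study and allows for discontinuous payoffs. We know of no earlier result giving the canonical cost for the VaR under such low regularity.

The starting point is that the logarithmic part of the cost of adaptive multilevel sampling is proportional to the variance of the inner noise. We reduce this variance by subtracting the cash flow at a nearby grid point, called an \emph{anchor}, computed with the same inner sample. Only a logarithm has to be absorbed, so a very coarse grid suffices, and the dimension does not affect the rate. The difficulty is that the expected cash flows at the anchors must be estimated, and their errors are much larger than $\varepsilon$. We remove their effect by randomizing the threshold and adding a first order correction to the stochastic gradient.
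\\

Let $Y\in\R^d$ and $Z\in\R^{d'}$ be independent, let $\varphi$ be a real measurable function, and set
\[
\mu(y)=\E[\varphi(y,Z)],\qquad \sigma(y)^2=\Var(\varphi(y,Z)),\qquad X_0=\mu(Y)=\E[\varphi(Y,Z)|Y].
\]
Denote by $F$ and $f$ the distribution function and density of the loss $X_0$. At level $\alpha\in(0,1)$, its VaR $\xi_\star$ and ES $\chi_\star$ are the minimizer and the minimum~\cite{RU} of
\[
V(\xi)=\xi+\frac{\E[(X_0-\xi)^+]}{1-\alpha},\qquad\text{where}\quad V'(\xi)=\frac{F(\xi)-\alpha}{1-\alpha}.
\]
As in~\cite{CFLP}, we can simulate $Y$ and $Z$ and evaluate $\varphi$. Each random draw, evaluation of $\varphi$, arithmetic operation and anchor lookup costs one unit.
\\

Section~\ref{sec:inner} gives the assumptions and the inner sampling procedure. Section~\ref{sec:alg} defines the algorithm and states the main results, Theorems~\ref{thm:clt} and~\ref{thm:cost}. Section~\ref{sec:cases} treats two examples. The longer proofs are in the appendices.

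\section{Anchored Inner Simulation}\label{sec:inner}

\subsection{Assumptions}

\begin{assumption}\label{asp:loss}\
\begin{enumerate}[(i)]
\item The density $f$ exists and is bounded and Lipschitz, and $f(\xi_\star)>0$.
\item $\E[|\varphi(Y,Z)|^q]<\infty$ for some $q\in(2,3]$.
\item The measure $\E[\sigma(Y)^2\one_{X_0\in\,\cdot\,}]$ has a bounded density $g$ that is continuous at $\xi_\star$.
\end{enumerate}
\end{assumption}
We write $\sigma_\star^2=g(\xi_\star)/f(\xi_\star)$. This is the mean inner variance given $X_0=\xi_\star$.

Let $n$ be the number of iterations of the algorithm. An \emph{anchor map} is a measurable map $\pi_n\colon\R^d\to\mathcal A_n\cup\{\partial\}$, with $\mathcal A_n\subset\R^d$ finite. The symbol $\partial$ means that no anchor is used, and we set $\varphi(\partial,\cdot)=0$. Define
\[
D_n=\E\big[(\varphi(Y,Z)-\varphi(\pi_n(Y),Z))^2\,\big|\,Y\big]^{1/2}.
\]

\begin{assumption}\label{asp:anchor}
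We are given anchor maps $\pi_n$ and numbers $v_n\in[\frac1n,1]$ such that, for some constant $C$ and all $n$,
\begin{enumerate}[(i)]
\item $\#\mathcal A_n\le Cn^{1/20}$, and $\E[|\varphi(a,Z)|^3]\le Cn^{1/20}$ for all $a\in\mathcal A_n$;
\item the random variable $W_n=(D_n^2/v_n)^{q/2}$ satisfies $\E[W_n]\le C$ and
\[
\E\big[W_n\one_{|X_0-x|\le z}\big]\le Cz\qquad\text{for }|x-\xi_\star|\le3,\ z\ge n^{-2/5}.
\]
\end{enumerate}
Moreover, either $v_n\to0$ (the \emph{anchored case}), or $\pi_n\equiv\partial$ and $v_n=1$ for all $n$ (the \emph{plain case}). We set $\iota=1$ in the anchored case and $\iota=0$ in the plain case.
\end{assumption}

Thus $v_n$ bounds the size of the residual noise in an averaged sense. The algorithm does not use $C$ or $q$. Below, $|y|$ is the maximum norm of $y\in\R^d$.

\begin{lemma}\label{lmm:suff}\
\begin{enumerate}[(i)]
\item The hypotheses of~\cite[Theorem~4.1]{CFLP} imply Assumption~\ref{asp:loss} and the plain case of Assumption~\ref{asp:anchor}.
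\item Let $f$ be bounded. Suppose that there are $s\in(0,1]$ and a nondecreasing function $\kappa$ with $\kappa(t)\ge t$ such that $\kappa(|Y|+1)$ has moments of all orders and, whenever $|y|,|y'|\le t$,
\begin{equation}\label{eq:holder}
\E[|\varphi(y,Z)|^3]\le\kappa(t),\qquad \E\big[(\varphi(y,Z)-\varphi(y',Z))^2\big]\le\kappa(t)|y-y'|^{2s}.
\end{equation}
Then Assumption~\ref{asp:anchor} holds with anchors on a regular grid and $v_n=n^{-s/(40d)}$.
\item Let $f$ be bounded and $Y\in[0,1]^d$. Suppose that, on this cube, $\E[|\varphi(y,Z)|^3]$ is bounded and $\|\varphi(y,Z)-\varphi(y',Z)\|_{L^2}\le C\omega(|y-y'|)$, where $\omega\le1$ is nondecreasing and $\omega(0+)=0$. Then Assumption~\ref{asp:anchor} holds with anchors on a regular grid and $v_n=\omega(n^{-1/(20d)})^2\vee\frac1n$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{prf:suff}.\end{proof}

\subsection{Pilot Run and Sign Test}

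From now on $n$ is large and we often omit it from the notation. Set
\[
\delta=n^{-2/5},\qquad b=n^{-4/15},\qquad\text{so that}\quad \delta\le b\quad\text{and}\quad b^2=\delta^2/b=n^{-8/15}.
\]

The \emph{pilot run} has two parts. For each $a\in\mathcal A_n$, it computes the average $\widehat\mu(a)$ of $\lceil n^{9/10}\rceil$ independent copies of $\varphi(a,Z)$, and it sets $\widehat\mu(\partial)=0$. It also computes the empirical $\alpha$-quantile $\xi_0$ of $\lceil n^{1/3}\rceil$ independent nested averages, each made of one scenario and $\lceil n^{1/3}\rceil$ inner samples. The total cost is $O(n^{19/20})$. By Lemma~\ref{lmm:pilot}, the event
\[
\Omega_n=\Big\{|\xi_0-\xi_\star|\le\tfrac12\ \text{ and }\ |\widehat\mu(a)-\mu(a)|\le\delta\text{ for all }a\in\mathcal A_n\Big\}
\]
has probability tending to $1$.

Consider a scenario $Y$, its anchor $a=\pi_n(Y)$ and a precision $t>0$. If $t^2>v$, set $\widehat X(t)=\widehat\mu(a)$. Otherwise, form three averages of $\varphi(Y,Z)-\varphi(a,Z)$, each over $\lfloor v/t^2\rfloor$ fresh copies of $Z$, and let $\widehat X(t)$ be their median plus $\widehat\mu(a)$. This estimates the perturbed loss
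\[
\widetilde X=X_0+e,\qquad e=\widehat\mu(a)-\mu(a).
\]

Given a threshold $T$ and a tolerance $w\in(0,1]$, the \emph{sign test} $J(w,T)\in\{0,1\}$ guesses whether $\widetilde X>T$. Let
\[
K=\lfloor\log_4(1/w)\rfloor,\qquad \tau_j=\frac{4^jw}{(j+1)^2},\quad 0\le j\le K.
\]
The test goes through the stages $j=K,K-1,\dots,0$ in this order. At stage $j$ it computes $\widehat X_j=\widehat X(2^jw)$ from fresh inner samples. If $j=0$ or $|\widehat X_j-T|>\tau_j$, it stops and returns $\one_{\widehat X_j>T}$.

In Lemmas~\ref{lmm:test} and~\ref{lmm:step}, the pilot run is frozen at an outcome in $\Omega_n$ and $\xi$ is a number with $|\xi-\xi_\star|\le\frac32$. The constants $C$ do not depend on $n$, $w$, $\xi$ or that outcome, and the terms $o(1)$ tend to $0$ as $n\to\infty$, uniformly in $\xi$ and that outcome.

\begin{lemma}\label{lmm:test}
Let Assumptions~\ref{asp:loss} and~\ref{asp:anchor} hold. Suppose either that $w\in(0,1]$ and $T=\xi+bU$, with $U$ uniform on $[-1,1]$ and independent of all other samples, or that $w=\delta$ and $T=\xi\pm b$. Then
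\[
\E\Big[\big(1+(X_0-\xi)^2\big)\,\big|J(w,T)-\one_{\widetilde X>T}\big|\Big]\le Cw.
\]
In expectation, the test visits at most $C$ stages and evaluates $\varphi$ at most $Cv/w$ times.
\end{lemma}
\begin{proof}See Appendix~\ref{prf:test}.\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The sign test is a variant of the adaptive refinement of~\cite{BDM,GH}, and the trade-off between an error $w$ and a cost $1/w$ is that of~\cite{GH}. The median of averages~\cite{NY} lets us assume only an averaged bound on conditional second moments.
\item Control variates at nearby parameter values, with common random numbers, are classical. They underlie Heinrich's parametric integration~\cite{H} and database Monte Carlo~\cite{BV}. In nested risk estimation, control variates are used in~\cite{GH2} to lower the constant in front of $\varepsilon^{-2}|\ln\varepsilon|^2$.
\end{enumerate}
\end{remark}

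\section{Anchored Multilevel Stochastic Approximation Algorithm}\label{sec:alg}

Fix a real number $\rho>0$ and an integer $r\ge1$. They set the inner budgets of the VaR and the ES. Choose $u=u_n\in[\frac1n,1]$ with
\begin{equation}\label{eq:u}
u_n\ln n\to0,
\end{equation}
and put
\[
L=\lceil\log_2n\rceil,\qquad m=\lceil n^{3/4}\rceil,\qquad p=\frac\rho{2bm},\qquad r_0=r,\qquad r_\ell=\big\lceil(8^\ell/u)^{1/2}\big\rceil\quad(\ell\ge1).
\]
Note that $p\to0$.

One innovation at a point $\xi$ is generated as follows. Draw independently a scenario $Y$, a uniform variable $U$ on $[-1,1]$, a Bernoulli variable $B$ of mean $p$, and a level $\Lambda$ with $\PP(\Lambda=\ell)=2^{-\ell}$, $\ell\ge1$. Let $a=\pi_n(Y)$. For this scenario and $0\le\ell\le L$, let $\overline\varphi_\ell$ be an average of $\varphi(Y,Z)$ over $r_\ell$ copies of $Z$, and let
\[
J_\ell=J(2^{-\ell}u,\xi+bU),\qquad I=J(\delta,\xi-b)\big(1-J(\delta,\xi+b)\big).
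\]
Then define
\begin{align}
G&=J_0+\one_{\Lambda\le L}\,2^\Lambda(J_\Lambda-J_{\Lambda-1}),\label{eq:G}\\
A&=\frac{BI}\rho\sum_{i=1}^m\big(\varphi(a,Z^{(i)})-\widehat\mu(a)\big),\label{eq:A}\\
\Psi&=J_0(\overline\varphi_0-\xi)+\one_{\Lambda\le L}\,2^\Lambda(J_\Lambda-J_{\Lambda-1})(\overline\varphi_\Lambda-\xi),\label{eq:Psi}
\end{align}
and $\Phi=G+A$. Every test, average and sum uses its own independent copies of $Z$, and is computed only when it has a nonzero coefficient in these formulas. In particular, at most five tests are run.

The variables $\Phi$ and $\Psi$ estimate $\PP(X_0>\xi)$ and $\E[(X_0-\xi)^+]$. Formulas \eqref{eq:G} and \eqref{eq:Psi} are randomized multilevel sums in the sense of Rhee and Glynn~\cite{RG}. The random threshold smooths the indicator, as is done for distribution functions in~\cite{GNR}. The anchor error $e$ then acts linearly to first order, and $A$ cancels this linear term, in the manner of a one-step estimator~\cite{vdV}.

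Let $\gamma_k=\gamma_1k^{-\beta}$ and let $\Pi$ be the projection onto $[\xi_0-1,\xi_0+1]$. For $1\le k\le n$, generate a fresh innovation $(\Phi_k,\Psi_k)$ at the point $\xi_{k-1}$ and set
\begin{equation}\label{eq:sa}
\xi_k=\Pi\big(\xi_{k-1}-\gamma_kH_k\big),\qquad H_k=1-\frac{\Phi_k}{1-\alpha}.
\end{equation}
Following~\cite{PJ,BFP,CFLP}, the estimators of the VaR and ES are the averages
\[
\overline\xi_n=\frac1n\sum_{k=1}^n\xi_{k-1},\qquad \chi_n=\frac1n\sum_{k=1}^n\Big(\xi_{k-1}+\frac{\Psi_k}{1-\alpha}\Big).
\]
Finally, let $\widehat\Gamma_n$ be the empirical covariance matrix of $(\Phi_k,\Psi_k)_{1\le k\le n}$, and set
\[
\widehat f_n=\frac m{\rho n}\sum_{k=1}^nB_kI_k,\qquad
\widehat\Sigma_n=\diag\Big(\frac1{\widehat f_n},\frac1{1-\alpha}\Big)\,\widehat\Gamma_n\,\diag\Big(\frac1{\widehat f_n},\frac1{1-\alpha}\Big),
\]
with an arbitrary value for $\widehat\Sigma_n$ if $\widehat f_n=0$.

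\subsection{Convergence Rate Analysis}

We compare the innovation with $G^\star=\one_{X_0>\xi_\star}$ and $\Psi^\star=G^\star(\overline\varphi_0-\xi_\star)$, whose joint law depends neither on $n$ nor on $\xi$.

\begin{lemma}\label{lmm:step}
Under Assumptions~\ref{asp:loss} and~\ref{asp:anchor} and condition \eqref{eq:u}, the following hold.
\begin{enumerate}[(i)]
\item $\big|\E[\Phi]-(1-F(\xi))\big|+\big|\E[\Psi]-\E[(X_0-\xi)^+]\big|\le Cn^{-8/15}$.
\item $\PP(J_0\ne G^\star)+\E[(G-G^\star)^2]+\E[(\Psi-\Psi^\star)^2]\le C|\xi-\xi_\star|^{1-2/q}+o(1)$.
\item We have
\[
\frac{\E[I]}{2b}=f(\xi)+o(1),\qquad \E[A^2]=\frac\iota{2b\rho}\int_{\xi-b}^{\xi+b}g(x)\,\mathrm dx+o(1),\qquad \E[|A|^3]\le Cn^{17/40}.
\]
\item The innovation uses $rJ_0+mBI+R$ evaluations of $\varphi$, counting those at $\partial$, where $R\ge0$ and $\E[R]\le CLv/u+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{prf:step}.\end{proof}

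\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{asp:loss} and~\ref{asp:anchor} and condition \eqref{eq:u} hold. Then, for every $\gamma_1>0$ and $\beta\in(\frac12,1)$,
\[
\sqrt n\begin{pmatrix}\overline\xi_n-\xi_\star\\ \chi_n-\chi_\star\end{pmatrix}\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,\Sigma)\quad\text{as}\quad n\to\infty,
\]
where
\begin{equation}\label{eq:Sigma}
\Sigma=
\begin{pmatrix}
\frac{\alpha(1-\alpha)}{f(\xi_\star)^2}&\frac{\alpha(\chi_\star-\xi_\star)}{f(\xi_\star)}\\[4pt]
\frac{\alpha(\chi_\star-\xi_\star)}{f(\xi_\star)}&\frac{\Var((X_0-\xi_\star)^+)}{(1-\alpha)^2}
\end{pmatrix}
+
\begin{pmatrix}
\frac{\iota\,\sigma_\star^2}{\rho f(\xi_\star)}&0\\[4pt]
0&\frac{\E[\sigma(Y)^2|X_0>\xi_\star]}{r(1-\alpha)}
\end{pmatrix}.
\end{equation}
Moreover, $\widehat f_n\to f(\xi_\star)$ and $\widehat\Sigma_n\to\Sigma$ in probability.
\end{theorem}
\begin{proof}See Appendix~\ref{prf:clt}.\end{proof}

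\begin{corollary}
In the setting of Theorem~\ref{thm:clt}, let $\mathcal E_n=(\overline\xi_n-\xi_\star,\chi_n-\chi_\star)^\top$. Then $n\,\mathcal E_n^\top\widehat\Sigma_n^{-1}\mathcal E_n$ converges in law to the chi-squared distribution with two degrees of freedom.
\end{corollary}
\begin{proof}
Since $X_0$ has a density, no nontrivial linear combination of $\one_{X_0>\xi_\star}$ and $(X_0-\xi_\star)^+$ is almost surely constant. Hence the first matrix in \eqref{eq:Sigma} is positive definite, and so is $\Sigma$. Slutsky's theorem concludes.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The first matrix in \eqref{eq:Sigma} is the covariance one gets from $n$ exact samples of $X_0$. In~\cite[Theorem~2.2]{CFLP} it is attained at cost $O(\varepsilon^{-3})$. The second matrix is the whole price of nesting, and it can be made arbitrarily small by increasing the constants $\rho$ and $r$.
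\item Unlike in~\cite[Theorem~4.1]{CFLP}, no bias expansion and no regularity of the laws of the nested averages is assumed. There, each level has its own recursion. Here all levels feed a single recursion, so the linearization error is paid only once, and the usual range of $\beta$ suffices.
\end{enumerate}
\end{remark}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{asp:loss} and~\ref{asp:anchor} hold, with $\gamma_1>0$ and $\beta\in(\frac12,1)$. For an accuracy $\varepsilon\in(0,1)$, take $n=\lceil\varepsilon^{-2}\rceil$. With either choice of $u_n$ below, $\varepsilon^{-1}(\overline\xi_n-\xi_\star,\chi_n-\chi_\star)$ converges in law to $\mathcal N(0,\Sigma)$ as $\varepsilon\downarrow0$.
\begin{enumerate}[(i)]
\item Suppose that $v_n(\ln n)^2\to0$, and take $u_n=\sqrt{v_n}$. Then, for some constant $C$, with probability tending to $1$,
\[
\Cost\le C\varepsilon^{-2}.
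\]
More precisely, the algorithm draws $(1+o(1))\varepsilon^{-2}$ scenarios, and its number $N_\varepsilon$ of evaluations of $\varphi$ satisfies
\[
\varepsilon^2N_\varepsilon\to\rho f(\xi_\star)+r(1-\alpha)\quad\text{in probability.}
\]
\item In general, let $\lambda_n\to\infty$ with $\lambda_n\le\ln n$, and take $u_n=(\sqrt{\lambda_n}\ln n)^{-1}$. Then, for some constant $C$, with probability tending to $1$,
\[
\Cost\le C\varepsilon^{-2}\big(1+\lambda_nv_n|\ln\varepsilon|^2\big).
\]
\end{enumerate}
Aborting the run when the bound is reached makes the bound deterministic and leaves the limit law unchanged.
\end{theorem}

\begin{proof}
Both choices satisfy \eqref{eq:u}, so Theorem~\ref{thm:clt} applies. The pilot run costs $o(n)$, and we may condition on an outcome in $\Omega_n$. By Lemma~\ref{lmm:step}(iv),
\[
\frac{N_\varepsilon}n=\frac rn\sum_{k=1}^nJ_{0,k}+\rho\widehat f_n+\frac1n\sum_{k=1}^nR_k+o(1).
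\]
By Lemma~\ref{lmm:step}(ii), the bound \eqref{eq:L2} and the law of large numbers for the $G_k^\star$, the first term tends to $r(1-\alpha)$ in probability. The second tends to $\rho f(\xi_\star)$. In case (i), the mean of the third is at most $C\sqrt{v_n}\ln n+o(1)$, which tends to $0$. In case (ii), it is at most $C\sqrt{\lambda_n}\,v_n(\ln n)^2+o(1)$, so by Markov's inequality this term is below $1+\lambda_nv_n(\ln n)^2$ with probability tending to $1$.

The total cost is at most a constant times the sum of $n$, $N_\varepsilon$ and the number of test stages. The number of stages in one iteration is at most $C\ln n$, and its conditional mean is bounded by Lemma~\ref{lmm:test}. By Chebyshev's inequality for martingales, the total number of stages is at most $Cn$ with probability tending to $1$. Finally, aborting changes the output only on an event of vanishing probability.
\end{proof}

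\begin{remark}
\begin{enumerate}[(i)]
\item Claim (a) of the introduction is Theorem~\ref{thm:cost}(i) combined with Lemma~\ref{lmm:suff}(ii). Claim (b) is Theorem~\ref{thm:cost}(ii) combined with Lemma~\ref{lmm:suff}(i). Neither $d$ nor $s$ appears in $\Sigma$ or in the limit of $\varepsilon^2N_\varepsilon$.
\item H\"older continuity is more than is needed. In the setting of Lemma~\ref{lmm:suff}(iii), the cost is $O(\varepsilon^{-2})$ as soon as $\omega(h)=o(1/|\ln h|)$. For any other modulus $\omega$, it is $o(\varepsilon^{-2}|\ln\varepsilon|^2)$ if we choose $\lambda_n$ with $\lambda_nv_n\to0$.
\end{enumerate}
\end{remark}

Table~\ref{tbl} places these results next to the earlier ones, each under its own hypotheses.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
Method&Target&Guarantee&Complexity\\
\hline
Averaged MLSA~\cite{CFLP}&VaR and ES&CLT, $\beta\in(\frac89,1)$&$\varepsilon^{-5/2}$\\
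Adaptive MLSA~\cite{CFLS}&VaR&$L^2$&$\varepsilon^{-2}|\ln\varepsilon|^{5/2}$\\
Multilevel Monte Carlo~\cite{GH,XW}&loss probability&$L^2$&$\varepsilon^{-2}|\ln\varepsilon|^2$\\
Randomized multilevel~\cite{LLSZ}&ES&$L^2$ and CLT&$\varepsilon^{-2}$\\
\hline
This paper, hypotheses of~\cite{CFLP}&VaR and ES&CLT, $\beta\in(\frac12,1)$&$\lambda_n\varepsilon^{-2}|\ln\varepsilon|^2$\\
This paper, with \eqref{eq:holder}&VaR and ES&CLT, $\beta\in(\frac12,1)$&$\varepsilon^{-2}$\\
\hline
\end{tabular}
\caption{Complexities for an accuracy $\varepsilon$. The factor $\lambda_n$ diverges arbitrarily slowly.}
\label{tbl}
\end{table}

\section{Financial Case Studies}\label{sec:cases}

\subsection{A Swap}

The cash flow of the swap in~\cite[Section~5]{CFLP} is linear in Gaussian risk factors. After normalization it reads $\varphi(Y,Z)=\eta Y+\varsigma Z$, with $\eta,\varsigma>0$ and $Y,Z$ standard normal. Here $f$ is Gaussian, $g=\varsigma^2f$, and \eqref{eq:holder} holds with $s=1$ and $\kappa(t)=C(1+t)^3$. Hence Theorem~\ref{thm:cost}(i) applies.

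The VaR recursion does not use the averages $\overline\varphi_\ell$. By the proof of Theorem~\ref{thm:cost}, it asymptotically consumes $n$ draws of $Y$ and $N=\rho f(\xi_\star)n$ draws of $Z$. By \eqref{eq:Sigma}, its asymptotic variance is
\[
\frac{\Sigma_{11}}n=\frac{\alpha(1-\alpha)}{nf(\xi_\star)^2}+\frac{\varsigma^2}N.
\]
For comparison, $\xi_\star$ is here the $\alpha$-quantile of $\eta Y$ plus the mean of $\varsigma Z$. When the two laws are accessible only by simulation, the sample quantile and the sample mean are efficient for these quantities~\cite[Chapter~25]{vdV}, and their asymptotic variances are the two terms above. So in this example the algorithm matches the efficient variance, constant included, without using the additive structure.

\subsection{A Portfolio with Digital Options}

Let $Y$ and $Z$ be standard Gaussian vectors in $\R^d$, and let
\[
\varphi(y,z)=\langle c_0,y+z\rangle+\sum_{i=1}^j\one_{\langle c_i,y+z\rangle>k_i},
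\]
where each of $c_0,\dots,c_j$ has a positive first coordinate. Since $\langle c_i,Z\rangle$ has a bounded density, \eqref{eq:holder} holds with $s=\frac12$ and $\kappa(t)=C(1+t)^3$.

The function $\mu$ is smooth, $\partial_1\mu$ is bounded below by a positive constant, and $\partial_1^2\mu$ is bounded. By a change of variable, the density of $X_0$ given the last $d-1$ coordinates of $Y$ is positive, and it is bounded and Lipschitz uniformly in these coordinates. This gives Assumption~\ref{asp:loss}(i). Part (ii) is clear, and part (iii) follows by dominated convergence because $\sigma$ is bounded and continuous. The CLT therefore holds at cost $O(\varepsilon^{-2})$ for every $d$, although $\varphi$ is discontinuous.

\section*{Conclusion}

Under a weak continuity condition, the VaR and ES of a conditional expectation can be estimated, with a joint CLT and confidence regions, at the same order of cost as if the loss could be sampled exactly. Without continuity we improve the complexity of~\cite{CFLP} by a polynomial factor, but we do not remove the logarithm. We also do not know whether the condition $\omega(h)=o(1/|\ln h|)$ is sharp.

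The results are asymptotic. The exponents were chosen to keep the proofs short, and $v_n$ decays very slowly when $s/d$ is small. We have run no numerical experiments and make no claim about performance at practical budgets.

\appendix

\section{Auxiliary Results}

\begin{lemma}[{\cite[Corollary~3.1 \& Theorem~2.10]{HH}}]\label{lmm:mart}
For each $n$, let $(M_{n,k})_{1\le k\le n}$ be martingale increments with values in a fixed Euclidean space, for a filtration $(\mathcal F_{n,k})_{0\le k\le n}$.
\begin{enumerate}[(i)]
\item If $\sum_k\E[M_{n,k}M_{n,k}^\top|\mathcal F_{n,k-1}]$ converges in probability to a deterministic matrix $\Gamma$, and $\sum_k\E[|M_{n,k}|^q]\to0$ for some $q>2$, then $\sum_kM_{n,k}$ converges in law to $\mathcal N(0,\Gamma)$.
\item For $t\in(1,2]$, $\E[|\sum_kM_{n,k}|^t]\le C_t\sum_k\E[|M_{n,k}|^t]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lmm:pilot}
Under Assumptions~\ref{asp:loss} and~\ref{asp:anchor}, $\PP(\Omega_n)\to1$.
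\end{lemma}
\begin{proof}
Every anchor satisfies $\sigma(a)^2\le\E[|\varphi(a,Z)|^3]^{2/3}\le Cn^{1/30}$. By Chebyshev's inequality and a union bound, the probability that $|\widehat\mu(a)-\mu(a)|>\delta$ for some anchor is at most $Cn^{1/20+1/30-9/10+4/5}=Cn^{-1/60}$.

The nested averages converge in law to $X_0$, and their number tends to infinity. So their empirical distribution function at $\xi_\star\pm\frac12$ converges in probability to $F(\xi_\star\pm\frac12)$. Since $F(\xi_\star-\frac12)<\alpha<F(\xi_\star+\frac12)$, we get $\PP(|\xi_0-\xi_\star|\le\frac12)\to1$.
\end{proof}

\section{Proof of Lemma~\ref{lmm:suff}}\label{prf:suff}

(i) The hypotheses in question contain Assumption~\ref{asp:loss}(i), by~\cite[Assumption~1.1]{CFLP}. They also contain a moment of order larger than $2$, which gives Assumption~\ref{asp:loss}(ii).

We need one more of them. Let $X_h$ be the average of $\varphi(Y,Z^{(i)})$ over $1\le i\le1/h$, let $h_\ell=h_0M^{-\ell}$ for an integer $M\ge2$, and let $\Xi_\ell=h_\ell^{-1/2}(X_{h_\ell}-X_{h_{\ell-1}})$. It is assumed in~\cite[Lemma~3.1(ii)]{CFLP} that $X_{h_{\ell-1}}$ has conditional densities $k_\ell(x,t)$ given $\Xi_\ell=t$ that are uniformly bounded and converge locally uniformly to a bounded continuous function $k(x,t)$.

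Given $Y$, the law of large numbers and the classical CLT show that $(X_{h_{\ell-1}},\Xi_\ell)$ converges in law to $(X_0,\Xi)$. Here $\Xi=\sqrt{M-1}\,\sigma(Y)\mathfrak N$, with $\mathfrak N$ standard normal and independent of $Y$. The same convergence then holds unconditionally. For $\psi$ continuous with compact support, we pass to the limit in
\[
\E[\psi(X_{h_{\ell-1}},\Xi_\ell)]=\E\Big[\int\psi(x,\Xi_\ell)k_\ell(x,\Xi_\ell)\,\mathrm dx\Big]
\]
and find that $k(\cdot,\Xi)$ is a conditional density of $X_0$ given $\Xi$. Hence, for $j\in\{2,q\}$ and every Borel set $E$,
\[
(M-1)^{j/2}\,\E[|\mathfrak N|^j]\;\E[\sigma(Y)^j\one_{X_0\in E}]=\E[|\Xi|^j\one_{X_0\in E}]=\int_E\E[|\Xi|^jk(x,\Xi)]\,\mathrm dx.
\]
Since $\E[\sigma(Y)^q]\le\E[|\varphi(Y,Z)|^q]<\infty$, the last integrand is bounded and continuous. For $j=2$ this is Assumption~\ref{asp:loss}(iii).

In the plain case there are no anchors and $W_n=(\sigma(Y)^2+X_0^2)^{q/2}$. Thus $\E[W_n]\le\E[|\varphi(Y,Z)|^q]$, which also settles the second bound of Assumption~\ref{asp:anchor}(ii) for $z\ge1$. For $z\le1$, we have $W_n\le C(1+\sigma(Y)^q)$ on $\{|X_0-x|\le z\}$. The bound then follows from the case $j=q$ and the boundedness of $f$.

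\medskip\noindent
(ii) Let $\theta=n^{-1/(40d)}$ and $v_n=\theta^s$. If $\kappa(|y|+1)\le1/v_n$, set $\pi_n(y)=\theta\lfloor y/\theta\rfloor$, rounding each coordinate. Otherwise set $\pi_n(y)=\partial$. An anchor $a=\pi_n(y)$ satisfies $|a|\le|y|+1\le1/v_n\le1/\theta$. So there are at most $(3\theta^{-2})^d=3^dn^{1/20}$ anchors, and $\E[|\varphi(a,Z)|^3]\le1/v_n\le n^{1/20}$.

Write $\kappa_Y=\kappa(|Y|+1)$. On $\{\kappa_Y\le1/v_n\}$, \eqref{eq:holder} gives $D_n^2\le\theta^{2s}/v_n=v_n$, that is, $W_n\le1$. On the complement, $D_n^2\le\kappa_Y$. Since $\kappa_Y$ has all moments and $1/v_n$ is a positive power of $n$,
\[
\E[W_n\one_{\kappa_Y>1/v_n}]\le v_n^{-q/2}\,\E[\kappa_Y^{q/2}\one_{\kappa_Y>1/v_n}]\le C/n.
\]
Therefore $\E[W_n]\le C$, and $\E[W_n\one_{|X_0-x|\le z}]\le2\|f\|_\infty z+C/n\le Cz$ for $z\ge n^{-2/5}$.

\medskip\noindent
(iii) Round down to the grid of mesh $n^{-1/(20d)}$ in the cube. There are at most $2^dn^{1/20}$ anchors, and $W_n$ is bounded by a constant. As $f$ is bounded, the claim follows.\qed

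\section{Proof of Lemma~\ref{lmm:test}}\label{prf:test}

Put $\Delta=\widetilde X-T$ and recall that $|e|\le\delta\le b$. We may suppose that $\widehat X_0,\dots,\widehat X_K$ are all defined, whether or not the test looks at them. Since $2^j\ge j+1$ and $\frac14<4^Kw\le1$, we have $w\le\tau_j\le(j+1)^{-2}$.

\step{Step 1. Study of $\widehat X(t)-\widetilde X$.}
We claim that, for all $t,z>0$,
\begin{equation}\label{eq:tail}
\PP\big(|\widehat X(t)-\widetilde X|\ge z\,\big|\,Y\big)\le CW(t/z)^q.
\end{equation}
If $t^2>v$, then $|\widehat X(t)-\widetilde X|=|\mu(Y)-\mu(a)|\le D\le tW^{1/q}$, which gives \eqref{eq:tail}. Otherwise $\lfloor v/t^2\rfloor\ge v/(2t^2)$. By Chebyshev's inequality, each of the three averages then deviates by at least $z$ from its conditional mean $\mu(Y)-\mu(a)$ with probability at most $P=1\wedge\frac{2D^2t^2}{vz^2}$. The median can deviate that much only if two averages do. This has probability at most $3P^2\le3P^{q/2}$, and \eqref{eq:tail} follows.

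\step{Step 2. Study of $\Delta$.}
We claim that
\begin{equation}\label{eq:ball}
\E[(1+W)\one_{|\Delta|\le z}]\le Cz\qquad\text{for }z\ge w.
\end{equation}
If $T=\xi\pm b$ and $w=\delta$, then $|\Delta|\le z$ implies $|X_0-T|\le2z$. If $T=\xi+bU$ and $z\ge b$, it implies $|X_0-\xi|\le3z$. If $T=\xi+bU$ and $z<b$, integrating over $U$ gives
\[
\PP(|\Delta|\le z\,|\,Y)\le\frac zb\,\one_{|X_0-\xi|\le3b}.
\]
In each case, \eqref{eq:ball} follows from Assumption~\ref{asp:anchor}(ii) and the boundedness of $f$. A dyadic decomposition then yields, for $z\ge w$,
\begin{equation}\label{eq:dyadic}
\E[W(z\vee|\Delta|)^{-q}]\le\sum_{i\ge0}(2^iz)^{-q}\,\E[W\one_{|\Delta|\le2^{i+1}z}]\le Cz^{1-q}.
\end{equation}

\step{Step 3. Study of the error of the test.}
Let $E_j=\{|\widehat X_j-\widetilde X|\ge\frac12(\tau_j\vee|\Delta|)\}$. The inner samples are independent of $(Y,T)$, so \eqref{eq:tail} and \eqref{eq:dyadic} give
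\begin{equation}\label{eq:Ej}
\sum_{j=0}^K\PP(E_j)\le C\sum_{j=0}^K(2^jw)^q\tau_j^{1-q}=Cw\sum_{j=0}^K2^{-j(q-2)}(j+1)^{2q-2}\le Cw.
\end{equation}
Likewise, using $q>2$, $\E[W]\le C$ and $2^Kw\le\sqrt w$,
\begin{equation}\label{eq:Ej2}
\sum_{j=0}^K\E[\Delta^2\one_{|\Delta|>1}\one_{E_j}]\le C\sum_{j=0}^K(2^jw)^q\,\E[W]\le Cw^{q/2}\le Cw.
\end{equation}
A wrong answer at a stage $j\ge1$ forces $|\widehat X_j-\widetilde X|\ge\tau_j+|\Delta|$. A wrong answer at stage $0$ forces $|\widehat X_0-\widetilde X|\ge|\Delta|$. As $\tau_0=w$, the event of a wrong answer is contained in $\{|\Delta|\le w\}\cup\bigcup_jE_j$. Moreover $|X_0-\xi|\le|\Delta|+2b$, so that $1+(X_0-\xi)^2\le C(1+\Delta^2\one_{|\Delta|>1})$. The error bound now follows from \eqref{eq:ball}, \eqref{eq:Ej} and \eqref{eq:Ej2}.

\step{Step 4. Study of the cost of the test.}
Let $1\le j\le K$. Stage $j-1$ is reached only if $|\widehat X_j-T|\le\tau_j$, and then either $|\Delta|\le2\tau_j$ or $E_j$ occurs. By \eqref{eq:ball} and \eqref{eq:Ej}, this has probability at most $C\tau_j$. So the mean number of stages is at most $1+C\sum_j(j+1)^{-2}\le C$.

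Stage $j$ uses at most $6v/(4^jw^2)$ evaluations. The mean number of evaluations is therefore at most
\[
\frac{6v}{4^Kw^2}+C\sum_{j=1}^K\tau_j\,\frac{6v}{4^{j-1}w^2}\le\frac{24v}w\Big(1+C\sum_{j\ge1}\frac1{(j+1)^2}\Big)\le\frac{Cv}w.
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lmm:step}}\label{prf:step}

Let $T=\xi+bU$ and $I^\star=\one_{|X_0-\xi|\le b}$. Lemma~\ref{lmm:test} gives
\begin{equation}\label{eq:levels}
\E\big[(1+(X_0-\xi)^2)\,|J_\ell-J_{\ell-1}|\big]\le C2^{-\ell}u,\qquad1\le\ell\le L.
\end{equation}
The variables $\widetilde X$ and $X_0$ lie on different sides of $\xi\pm b$ only if $X_0$ is within $\delta$ of that point. So the same lemma gives
\begin{equation}\label{eq:I}
\PP(I\ne I^\star)\le C\delta.
\end{equation}

\step{Step 1. Study of the bias.}
Averaging over $\Lambda$ makes the sums telescope, so $\E[G]=\E[J_L]$ and $\E[\Psi]=\E[J_L(X_0-\xi)]$. As $2^{-L}u\le1/n$, Lemma~\ref{lmm:test} yields
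\begin{equation}\label{eq:tele}
\big|\E[G]-\PP(\widetilde X>T)\big|+\big|\E[\Psi]-\E[\one_{\widetilde X>T}(X_0-\xi)]\big|\le C/n.
\end{equation}
The indicators $\one_{\widetilde X>T}$ and $\one_{X_0>\xi}$ differ only if $|X_0-\xi|\le2b$. So the last expectation is within $Cb^2$ of $\E[(X_0-\xi)^+]$, which proves (i) for $\Psi$.

Let $S(x)=\PP(bU<x)$, so that $\PP(\widetilde X>T)=\E[S(X_0-\xi+e)]$. Since $S(x+e)-S(x)=\frac1{2b}\int_0^e\one_{|x+t|\le b}\,\mathrm dt$ and $|e|\le\delta$,
\[
\Big|S(X_0-\xi+e)-S(X_0-\xi)-\frac{eI^\star}{2b}\Big|\le\frac\delta{2b}\,\one_{||X_0-\xi|-b|\le\delta}.
\]
The right-hand side has mean at most $C\delta^2/b$. On the other hand, $pm/\rho=1/(2b)$, so \eqref{eq:A} gives $\E[A]=-\E[eI]/(2b)$. By \eqref{eq:I}, this is within $C\delta^2/b$ of $-\E[eI^\star]/(2b)$. The two terms linear in $e$ cancel, and \eqref{eq:tele} leads to
\[
\big|\E[\Phi]-\E[S(X_0-\xi)]\big|\le C\big(\delta^2/b+1/n\big).
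\]
Finally, $\E[S(X_0-\xi)]=1-\E[F(\xi+bU)]$. This is within $Cb^2$ of $1-F(\xi)$, because $f$ is Lipschitz and $U$ is centered. This proves (i).

\step{Step 2. Study of $G-G^\star$ and $\Psi-\Psi^\star$.}
By \eqref{eq:levels}, the second moments of the level terms in \eqref{eq:G} and \eqref{eq:Psi} add up to
\[
\sum_{\ell=1}^L2^\ell\,\E\Big[|J_\ell-J_{\ell-1}|\Big(1+(X_0-\xi)^2+\frac{\sigma(Y)^2}{r_\ell}\Big)\Big]\le CLu+\E[\sigma(Y)^2]\sqrt u\sum_{\ell\ge1}2^{-\ell/2},
\]
which is $o(1)$ by \eqref{eq:u}. Next, by Lemma~\ref{lmm:test},
\[
\PP(J_0\ne G^\star)\le Cu+\PP\big(|X_0-\xi_\star|\le2b+|\xi-\xi_\star|\big)\le C\big(u+b+|\xi-\xi_\star|\big).
\]
Lastly,
\[
J_0(\overline\varphi_0-\xi)-\Psi^\star=(J_0-G^\star)(\overline\varphi_0-\xi_\star)-J_0(\xi-\xi_\star).
\]
By H\"older's inequality and Assumption~\ref{asp:loss}(ii), its second moment is at most $C\,\PP(J_0\ne G^\star)^{1-2/q}+2(\xi-\xi_\star)^2$. As $|\xi-\xi_\star|\le\frac32$, these bounds prove (ii).

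\step{Step 3. Study of $I$ and $A$.}
The first claim of (iii) follows from \eqref{eq:I}, from $\delta/b=n^{-2/15}$ and from the Lipschitz continuity of $f$. In particular, $\E[I]\le Cb$.

In the plain case $A=0$, so consider the anchored case. Conditioning on $(Y,I,B)$ gives
\[
\E[A^2]=\frac p{\rho^2}\,\E\big[I\big(m\sigma(a)^2+m^2e^2\big)\big]=\frac1{2b\rho}\,\E\big[I\big(\sigma(a)^2+me^2\big)\big].
\]
The term in $e^2$ is at most $Cm\delta^2\le Cn^{-1/20}$. Since $\sigma(a)^2\le Cn^{1/30}$, replacing $I$ by $I^\star$ changes the other term by at most $Cn^{1/30}\delta/b=Cn^{-1/10}$. By the triangle inequality in $L^2$, $|\sigma(a)-\sigma(Y)|\le D$, so $|\sigma(a)^2-\sigma(Y)^2|\le D^2+2D\sigma(Y)$. Furthermore,
\[
\E[D^2I^\star]\le v\,\E[(1+W)I^\star]\le Cvb,\qquad\E[\sigma(Y)^2I^\star]=\int_{\xi-b}^{\xi+b}g(x)\,\mathrm dx\le Cb.
\]
By the Cauchy--Schwarz inequality, replacing $\sigma(a)$ by $\sigma(Y)$ thus makes a further change of at most $C\sqrt v=o(1)$. This proves the second claim.

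For the third, the Marcinkiewicz--Zygmund inequality and Assumption~\ref{asp:anchor}(i) give
\[
\E[|A|^3]\le Cp\,\E[I]\big(m^{3/2}n^{1/20}+m^3\delta^3\big)\le Cm^{1/2}n^{1/20}\le Cn^{17/40},
\]
where we used $p\,\E[I]\le C/m$ and $m\delta^2\le C$.

\step{Step 4. Study of $R$.}
The variable $R$ counts the evaluations made by the tests and by $\overline\varphi_\Lambda$. By Lemma~\ref{lmm:test} and \eqref{eq:levels},
\[
\E[R]\le C\sum_{\ell=0}^L2^{-\ell}\frac v{2^{-\ell}u}+\frac{Cpv}\delta+C\sum_{\ell=1}^L2^{-\ell}(2^{-\ell}u)r_\ell\le C\Big(\frac{Lv}u+n^{-1/12}+\sqrt u\Big).
\]
This proves (iv).\qed

\section{Proof of Theorem~\ref{thm:clt}}\label{prf:clt}

For each $n$, freeze the pilot run at an arbitrary outcome in $\Omega_n$. It is enough to prove the theorem for every such sequence of outcomes. Indeed, the conditional expectation of any bounded continuous test function then converges uniformly over $\Omega_n$, and $\PP(\Omega_n)\to1$ by Lemma~\ref{lmm:pilot}.

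Write $x_k=\xi_k-\xi_\star$, and let $\E_k$ denote conditional expectation given the first $k$ innovations. The projection interval contains $[\xi_\star-\frac12,\xi_\star+\frac12]$, and $|x_k|\le\frac32$ for all $k$. So Lemma~\ref{lmm:step} applies at every iteration and gives
\begin{equation}\label{eq:H}
\big|\E_{k-1}[H_k]-V'(\xi_{k-1})\big|\le Cn^{-8/15},\qquad\E_{k-1}[H_k^2+A_k^2]\le C.
\end{equation}

\step{Step 1. Study of $\{x_k,0\le k\le n\}$.}
The ratio $V'(\xi_\star+x)/x$ extends to a positive continuous function on $[-\frac32,\frac32]$. Let $c>0$ be its minimum. Since $\Pi$ is $1$-Lipschitz and fixes $\xi_\star$, \eqref{eq:H} gives
\[
\E_{k-1}[x_k^2]\le(1-2c\gamma_k)x_{k-1}^2+C\gamma_kn^{-8/15}|x_{k-1}|+C\gamma_k^2\le(1-c\gamma_k)x_{k-1}^2+C'\gamma_k^2.
\]
The last step uses Young's inequality and $n^{-16/15}\le\gamma_k/\gamma_1$.

As $\beta<1$, there is $k_0\ge1$, independent of $n$, such that $c\gamma_k\le1$ and $\gamma_{k-1}\le\gamma_k(1+c\gamma_k/2)$ for $k>k_0$. Take $C''\ge2C'/c$ with $C''\gamma_{k_0}\ge\frac94$. Then $\E[x_k^2]\le C''\gamma_k$ for $1\le k\le k_0$. If this holds at rank $k-1\ge k_0$, then
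\[
\E[x_k^2]\le C''\gamma_k(1-c\gamma_k/2)+C'\gamma_k^2\le C''\gamma_k.
\]
By induction,
\begin{equation}\label{eq:L2}
\E[x_{k-1}^2]+\E[x_k^2]\le C\gamma_k,\qquad1\le k\le n.
\end{equation}

\step{Step 2. Study of $n^{-1/2}\sum_{k=1}^nH_k$.}
Write \eqref{eq:sa} as $H_k=(x_{k-1}-x_k)/\gamma_k+P_k$, where $P_k$ accounts for the projection. We have $|P_k|\le|H_k|$, and $P_k=0$ unless $|x_{k-1}|>\frac14$ or $\gamma_k|H_k|>\frac14$. By \eqref{eq:H} and \eqref{eq:L2},
\[
\E[|P_k|]\le16\,\E[x_{k-1}^2|H_k|]+4\gamma_k\E[H_k^2]\le C\gamma_k.
\]
Summation by parts gives
\[
\sum_{k=1}^n\frac{x_{k-1}-x_k}{\gamma_k}=\frac{x_0}{\gamma_1}-\frac{x_n}{\gamma_n}+\sum_{k=1}^{n-1}\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)x_k,
\]
whose $L^1$ norm is at most $Cn^{\beta/2}$ by \eqref{eq:L2}. Hence
\begin{equation}\label{eq:sumH}
\E\Big[\Big|\sum_{k=1}^nH_k\Big|\Big]\le C\big(n^{\beta/2}+n^{1-\beta}\big)=o(\sqrt n).
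\end{equation}

\step{Step 3. Reduction to a martingale.}
Since $f$ is bounded and Lipschitz, Taylor's formula and Lemma~\ref{lmm:step}(i) give
\begin{align*}
(1-\alpha)H_k&=f(\xi_\star)x_{k-1}-\big(\Phi_k-\E_{k-1}[\Phi_k]\big)+O\big(x_{k-1}^2+n^{-8/15}\big),\\
\xi_{k-1}+\frac{\Psi_k}{1-\alpha}-\chi_\star&=\frac{\Psi_k-\E_{k-1}[\Psi_k]}{1-\alpha}+O\big(x_{k-1}^2+n^{-8/15}\big).
\end{align*}
Summed over $k$, the remainders have $L^1$ norm at most $C(n^{1-\beta}+n^{7/15})=o(\sqrt n)$.

Let $\zeta_k=(G_k^\star+A_k,\Psi_k^\star)^\top$. By Lemma~\ref{lmm:step}(ii), Jensen's inequality and \eqref{eq:L2},
\begin{equation}\label{eq:zeta}
\frac1n\sum_{k=1}^n\E\big[|(\Phi_k,\Psi_k)^\top-\zeta_k|^2\big]\to0.
\end{equation}
Martingale increments are orthogonal, so replacing $(\Phi_k,\Psi_k)^\top$ by $\zeta_k$ changes the centered sums by $o(\sqrt n)$ in $L^2$. Together with \eqref{eq:sumH}, this yields
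\begin{equation}\label{eq:linear}
\sqrt n\begin{pmatrix}f(\xi_\star)(\overline\xi_n-\xi_\star)\\(1-\alpha)(\chi_n-\chi_\star)\end{pmatrix}
-\frac1{\sqrt n}\sum_{k=1}^n\big(\zeta_k-\E_{k-1}[\zeta_k]\big)\stackrel{L^1}{\longrightarrow}0.
\end{equation}

\step{Step 4. Verification of the Lyapunov condition.}
By H\"older's inequality and Lemma~\ref{lmm:step}(iii),
\[
\E[|A_k|^q]\le\E[A_k^2]^{3-q}\,\E[|A_k|^3]^{q-2}\le Cn^{17(q-2)/40}.
\]
The pair $(G^\star,\Psi^\star)$ has a finite moment of order $q$. Therefore
\begin{equation}\label{eq:lyap}
n^{-q/2}\sum_{k=1}^n\E[|\zeta_k|^q]\le Cn^{-3(q-2)/40}\to0,
\end{equation}
and the same holds after conditional centering.

\step{Step 5. Convergence of the conditional covariances.}
The pair $(G_k^\star,\Psi_k^\star)$ is independent of $B_k$ and of the past, and $A_k=A_kB_k$. So, for $\vartheta\in\{1,G_k^\star,\Psi_k^\star\}$,
\[
\big|\E_{k-1}[A_k\vartheta]\big|\le\E_{k-1}[A_k^2]^{1/2}\big(p\,\E[\vartheta^2]\big)^{1/2}\le C\sqrt p\to0.
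\]
Thus, uniformly in $k$ and up to $o(1)$, the conditional mean of $\zeta_k$ is the mean of $(G^\star,\Psi^\star)$, and its conditional covariance is that of $(G^\star,\Psi^\star)$ plus $\diag(\E_{k-1}[A_k^2],0)$.

The function $g$ is bounded and continuous at $\xi_\star$. By Lemma~\ref{lmm:step}(iii) and \eqref{eq:L2}, $\frac1n\sum_k\E_{k-1}[A_k^2]$ converges in $L^1$ to $\iota g(\xi_\star)/\rho$. Also $\E[\Psi^\star|Y]=(X_0-\xi_\star)^+$ and $\Var(\Psi^\star|Y)=G^\star\sigma(Y)^2/r$. The average of the conditional covariances of the $\zeta_k$ therefore converges in probability to
\[
\Gamma=\begin{pmatrix}
\alpha(1-\alpha)+\iota g(\xi_\star)/\rho&\alpha\,\E[(X_0-\xi_\star)^+]\\[2pt]
\alpha\,\E[(X_0-\xi_\star)^+]&\Var((X_0-\xi_\star)^+)+\E[\sigma(Y)^2\one_{X_0>\xi_\star}]/r
\end{pmatrix}.
\]
By Lemma~\ref{lmm:mart}(i), the martingale in \eqref{eq:linear} converges in law to $\mathcal N(0,\Gamma)$. Since $\E[(X_0-\xi_\star)^+]=(1-\alpha)(\chi_\star-\xi_\star)$, multiplying $\Gamma$ on both sides by $\diag(1/f(\xi_\star),1/(1-\alpha))$ gives \eqref{eq:Sigma}. This proves the CLT.

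\step{Step 6. Study of $\widehat f_n$ and $\widehat\Sigma_n$.}
By Lemma~\ref{lmm:step}(iii), the variable $mB_kI_k/\rho$ has conditional mean $f(\xi_{k-1})+o(1)$ and second moment at most $Cm$. Since $m/n\to0$, \eqref{eq:L2} shows that $\widehat f_n\to f(\xi_\star)$ in $L^1$.

By Lemma~\ref{lmm:mart}(ii) with $t=q/2$ and \eqref{eq:lyap}, the average of $\zeta_k\zeta_k^\top-\E_{k-1}[\zeta_k\zeta_k^\top]$ tends to $0$ in probability. So does the average of $\zeta_k-\E_{k-1}[\zeta_k]$. By Step~5, the empirical covariance of the $\zeta_k$ tends to $\Gamma$ in probability. By \eqref{eq:zeta} and the Cauchy--Schwarz inequality, so does $\widehat\Gamma_n$. Hence $\widehat\Sigma_n\to\Sigma$ in probability.\qed

\begin{thebibliography}{99}\small

\bibitem{BFP} O.~Bardou, N.~Frikha, and G.~Pag\`es. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. \emph{Monte Carlo Methods Appl.} 15 (2009), 173--210.

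\bibitem{BV} T.~Borogovac and P.~Vakili. Control variate technique: a constructive approach. \emph{Proceedings of the Winter Simulation Conference}, 2008.

\bibitem{BDM} M.~Broadie, Y.~Du, and C.~C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57 (2011), 1172--1194.

\bibitem{CFL} S.~Cr\'epey, N.~Frikha, and A.~Louzi. A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation. \emph{Finance Stoch.} 29 (2025), 1015--1074.

\bibitem{CFLP} S.~Cr\'epey, N.~Frikha, A.~Louzi, and G.~Pag\`es. Asymptotic error analysis of multilevel stochastic approximations for the value-at-risk and expected shortfall. \emph{Electron. J. Probab.} 29 (2024). arXiv:2311.15333.

\bibitem{CFLS} S.~Cr\'epey, N.~Frikha, A.~Louzi, and J.~Spence. Adaptive multilevel stochastic approximation of the value-at-risk. \emph{Ann. Appl. Probab.}, to appear. arXiv:2408.06531.

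\bibitem{GH} M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7 (2019), 497--525.

\bibitem{GH2} M.~B. Giles and A.-L. Haji-Ali. Subsampling and other considerations for efficient risk estimation in large portfolios. \emph{J. Comput. Finance} 26 (2022).

\bibitem{GNR} M.~B. Giles, T.~Nagapetyan, and K.~Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. \emph{SIAM/ASA J. Uncertain. Quantif.} 3 (2015), 267--295.

\bibitem{GJ} M.~B. Gordy and S.~Juneja. Nested simulation in portfolio risk measurement. \emph{Management Sci.} 56 (2010), 1833--1848.

\bibitem{HH} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{H} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. 2179, Springer, 2001, 58--67.

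\bibitem{HJL} L.~J. Hong, S.~Juneja, and G.~Liu. Kernel smoothing for nested estimation with application to portfolio risk measurement. \emph{Oper. Res.} 65 (2017), 657--673.

\bibitem{LLSZ} G.~Liang, S.~Lin, Z.-J.~M. Shen, and K.~Zhang. Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation. arXiv:2612.06986, 2026.

\bibitem{LDWZ} R.~Liu, L.~Ding, W.~Wang, and L.~Zou. Improved convergence rate of nested simulation with LSE on sieve. arXiv:2310.11756, 2023.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30 (1992), 838--855.

\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63 (2015), 1026--1043.

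\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2 (2000), 21--41.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{WWZ} W.~Wang, Y.~Wang, and X.~Zhang. Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. \emph{Management Sci.} 70 (2024).

\bibitem{XW} Y.~Xu and X.~Wang. Nested multilevel Monte Carlo with preintegration for efficient risk estimation. arXiv:2604.03122, 2026.

\bibitem{ZFLW} K.~Zhang, B.~M. Feng, G.~Liu, and S.~Wang. Sample recycling for nested simulation with application in portfolio risk measurement. arXiv:2203.15929, 2022.

\end{thebibliography}

\end{document}
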